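# Optimal Examination Schedules for Nonparametric Estimation Based on Partly Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how examination times should be chosen when a distribution function is estimated from $n_1$ exact and $n-n_1$ interval-censored failure times, each censored subject being examined $m$ times. Let the density on $[0,1]$ be bounded away from zero and infinity and Hölder of order $\beta-1$, where $1\le\beta\le2$. For fixed $m\ge2$ and $n_1/n\to0$, with $n_1=0$ allowed, the minimax mean integrated squared error over all schedules and estimators is asymptotic to
$$\frac{L^2}{\pi^2(m-1)n},\qquad L=\log\min\Big\{\frac{n}{n_1+1},\,n^{1/(2\beta)}\Big\}.$$
Thus two examinations give the parametric rate up to a logarithm. Sequential schedules do no better than i.i.d. ones, and every asymptotically optimal i.i.d. schedule has asymptotically log-uniform gaps. For $\beta>1$ and an explicit schedule on a grid, the nonparametric maximum likelihood estimator (NPMLE), suitably interpolated between grid points, attains the constant and is asymptotically normal at rate $n^{1/2}/L$.

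**Keywords and phrases:** Asymptotic normality, interval censoring, minimax risk, nonparametric maximum likelihood estimation, optimal design, van Trees inequality.

## 1. Introduction and description of the data

Let $T_1,\dots,T_n$ be independent failure times with distribution function $F$ on $(0,1]$. The first $n_1\ge0$ are observed exactly. Each of the other $n_2=n-n_1$ subjects is examined at times $U_1\le\dots\le U_m$ in $[0,1]$. With $U_0=0$ and $U_{m+1}=1$, we observe these times and the *cell* $(U_{k-1},U_k]$ that contains the failure time. A *schedule* is a rule for choosing the examination times. We distinguish two kinds.

(i) *I.i.d. schedules.* The vectors $(U_1,\dots,U_m)$ are independent and identically distributed, and independent of the failure times.

(ii) *Sequential schedules.* The times for a subject may depend on the exact observations, on the data from earlier subjects and on auxiliary randomization. This includes (i).

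Huang (1999) showed that the NPMLE of Turnbull (1976) is efficient and asymptotically Gaussian at rate $n^{1/2}$ when $n_1/n\to\alpha>0$. For $m\ge2$ he required the examination times to be discrete or separated by a fixed amount. Because the limiting covariance is only implicit, he studied the gain due to the censored observations by simulation, for given schedules. We ask how large this gain can be, and which schedules achieve it.

Known results without exact observations suggest that the schedule matters little. The pointwise rate is $n^{1/3}$ for one examination (Groeneboom and Wellner (1992)) and for two separated examinations (Groeneboom (1996)). When two examination times have a bounded positive density near the diagonal, the minimax rate improves only to $(n\log n)^{1/3}$; see Birgé (1999) and Groeneboom and Ketelaars (2011). With one examination and twice differentiable $F$, smoothing gives $n^{2/5}$ (Groeneboom, Jongbloed and Witte (2010)). A fixed grid gives the rate $n^{1/2}$ at the grid points (Yu, Schick, Li and Wong (1998)), but leaves $F$ unidentified between them. For one examination, refining the grid brings the rate back to $n^{1/3}$ (Tang, Banerjee and Kosorok (2012)).

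In this paper we show that for $m\ge2$ the schedule matters a great deal. Under the smoothness conditions of Section 3, the best rate is $n^{1/2}/\log n$ even when $n_1=0$. We find the exact minimax constant for $n_1=o(n)$ and the gap distribution needed to reach it. When the density is Hölder of positive order, we also show that the NPMLE reaches it.

Some ingredients have precedents in other subjects. Dividing a sample among dyadic scales, at the price of a squared logarithm, is used for range queries under local privacy (Cormode, Kulkarni and Srivastava (2019)). The factor $\pi^{-2}\log^2$ appears in the error of privately released partial sums (Henzinger, Upadhyay and Upadhyay (2023)). Our lower bound combines the van Trees inequality (Gill and Levit (1995)) with a trace bound on Fisher information, as in Barnes, Han and Özgür (2020). To our knowledge, the optimal schedule, the sharp risk and the behavior of the NPMLE under that schedule are new.

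## 2. Definition of the schedule and the estimators

Let $m\ge2$, let $N$ be a large integer, and put $q=\lfloor N/(m+1)\rfloor$ and $H=\sum_{d=1}^q1/d$. For each censored subject draw independently $A$, uniform on $\{0,\dots,N-1\}$, and $D$, with
$$P(D=d)=\frac1{dH},\qquad d=1,\dots,q.$$
Examine the subject at the times $\{(A+kD)\bmod N\}/N$, $k=0,\dots,m-1$. We call this the *harmonic schedule*.

Measure lengths in units of $1/N$ and identify $0$ with $N$. The examinations cut the circle $\mathbb Z_N$ into $m-1$ *short arcs* of length $D$ and one *long arc* of length at least $2N/(m+1)$. Each arc is a cell, except that an arc with $0$ in its interior consists of two cells. For a given arc $I$ of length $d\le q$,
$$P(I\text{ is a short arc})=\frac{m-1}{NdH}.\tag{2.1}$$

Call $B_a=((a-1)/N,a/N]$ a *bin*, and write $x_a=F(a/N)$ and $p_a=F(B_a)$. Estimates $x^*_a$ of the $x_a$ are extended by
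$$F^*(t)=x^*_{a-1}+\hat r(t)(x^*_a-x^*_{a-1}),\qquad t\in B_a.\tag{2.2}$$
Under the *linear rule*, $\hat r(t)=Nt-a+1$. Under the *empirical rule*, $\hat r(t)$ is the proportion of the exact observations in $B_a$ that are at most $t$; the linear rule is used in bins that contain none.

**The NPMLE.** For $I=(a/N,b/N]$ and a vector $z$, write $\Delta_Iz=z_b-z_a$. Let $Y_I$ be the number of subjects whose observed cell is $I$, where the cells of an exactly observed subject are taken to be the bins. Let $\hat x$ maximize
$$\sum_IY_I\log\Delta_Iz\quad\text{over}\quad0=z_0\le z_1\le\dots\le z_N=1,\tag{2.3}$$
and let $\widehat F_n$ be its extension by (2.2).

The full likelihood factors into the part (2.3) and a part involving the conditional distributions within bins. Hence, under the empirical rule, $\widehat F_n$ is an NPMLE. Under the linear rule it is an NPMLE for the data with the exact times replaced by their bins. The two rules agree on the grid, and they coincide when $n_1=0$.

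**A linear estimator.** Put $\omega=e^{2\pi i/N}$. For $1\le k\le N-1$ and a censored subject, let $Z_k$ be the average of $\omega^{-ka}$ over the bins $B_a$ of the short arc containing the failure time, with $Z_k=0$ if there is no such arc. Let $Z_0=1\{T\le A/N\}$, and let $\bar Z_k$ be the mean of $Z_k$ over the censored subjects. Define
$$\lambda_k=\frac{m-1}{NH}\sum_{d=1}^q\frac{\sin^2(\pi kd/N)}{d^2\sin^2(\pi k/N)},$$
$$\tilde x_a=\frac aN+\bar Z_0-\frac{N-1}{2N}+\sum_{k=1}^{N-1}\frac{\bar Z_k\,\omega^{ka}}{N\lambda_k(1-\omega^{-k})},\qquad0\le a\le N.$$
Let $\widetilde F_n$ be the extension of $\tilde x$ by (2.2).

## 3. Minimax risk and asymptotic distribution of the NPMLE

Fix $M>1$ and $\beta\in[1,2]$.

**Assumption (B1):** The number $m\ge2$ is fixed, $n\to\infty$ and $n_1/n\to0$.

**Assumption (B2):** $F$ belongs to the class $\mathcal F_\beta$ of distribution functions whose density satisfies
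$$1/M\le f\le M,\qquad|f(s)-f(t)|\le M|s-t|^{\beta-1}\qquad(s,t\in[0,1]).$$

The risk of an estimator $F^*$ is $E\int_0^1(F^*-F)^2dt$. Let $R_n$ be the infimum, over all sequential schedules and all estimators, of the maximum risk over $\mathcal F_\beta$. Unless stated otherwise we take
$$N=\Big\lceil\min\Big\{\frac n{n_1+1},\,n^{1/(2\beta)}\Big\}\Big\rceil,\qquad L=\log N,\qquad\rho_n=\frac{L^2}{\pi^2(m-1)n}.\tag{3.1}$$
We use the empirical rule when $n/(n_1+1)\le n^{1/(2\beta)}$, and the linear rule otherwise.

**Theorem 3.1.** *Suppose that (B1) holds.*

*(i) $R_n/\rho_n\to1$. Under the harmonic schedule, the maximum risk of $\widetilde F_n$ over $\mathcal F_\beta$ is $(1+o(1))\rho_n$.*

*(ii) Take instead $N=\lceil n/(n_1+1)\rceil$ and the empirical rule. Then, uniformly over all distributions on $(0,1]$, the risk of $\widetilde F_n$ is at most $(1+o(1))\log^2N/\{\pi^2(m-1)n\}$.*

**Theorem 3.2.** *Suppose that (B1) and (B2) hold with $1<\beta\le2$, and that the harmonic schedule is used.*

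*(i) The maximum risk of $\widehat F_n$ over $\mathcal F_\beta$ is $(1+o(1))\rho_n$.*

*(ii) For fixed $F$ and $t\in(0,1)$,*
$$\frac{n^{1/2}}{L}\{\widehat F_n(t)-F(t)\}\to_d\mathcal N\Big(0,\frac{f(t)}{\pi^2(m-1)}\Big).$$

For example, with two examinations, a Lipschitz density and no exact observations, the NPMLE has maximum risk asymptotic to $\log^2n/(16\pi^2n)$. Exact observations do not affect the first-order minimax risk until their number exceeds $n^{1-1/(2\beta)}$.

We do not know whether the NPMLE attains the constant when $\beta=1$, and we do not claim that the constant in Theorem 3.1(ii) is sharp. The relative errors in our bounds decay only logarithmically, so $\rho_n$ need not be an accurate approximation in moderate samples.

## 4. Score equations

Let $\nu_I$ be the probability that $I$ is a cell of the harmonic schedule. Put
$$\mu_I=n_2\nu_I+n_11\{I\text{ is a bin}\},\qquad c_I=\frac{\mu_I}{nF(I)},$$
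so that $EY_I=\mu_IF(I)$. Sums over $I$ run over the intervals with $\mu_I>0$. For vectors $u,v$ that vanish at $0$ and $N$, define
$$S(v)=\frac1n\sum_I\frac{Y_I\Delta_Iv}{F(I)},\qquad\mathcal E(u,v)=\sum_Ic_I\,\Delta_Iu\,\Delta_Iv,\qquad\mathcal E(u)=\mathcal E(u,u).$$
Each subject contributes an independent centered term to the score $S(v)$, and $\operatorname{Var}S(v)=\mathcal E(v)/n$. Thus $n\mathcal E$ is the Fisher information for $(x_1,\dots,x_{N-1})$.

The form $\mathcal E$ is the energy of an electrical network with conductances $c_I$, grounded at $0$ and $N$. Its Green's function $\Gamma_a$ is defined by $\mathcal E(\Gamma_a,v)=v_a$ for all $v$. Consequently
$$n\operatorname{Var}S(\Gamma_a)=\Gamma_a(a)=\sup_{v\ne0}v_a^2/\mathcal E(v).\tag{4.1}$$

A strictly increasing vector $x+u$ is a stationary point of (2.3) if and only if $S(v)=\sum_I\hat c_I(u)\Delta_Iu\Delta_Iv$ for all $v$, where
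$$\hat c_I(u)=\frac{Y_I}{nF(I)\{F(I)+\Delta_Iu\}}.$$
Since the $\Gamma_a$ form a basis, this is equivalent to
$$u_a=S(\Gamma_a)+\sum_I\{c_I-\hat c_I(u)\}\,\Delta_Iu\,\Delta_I\Gamma_a,\qquad0<a<N.\tag{4.2}$$

The next lemma controls the nonlinear term. Throughout, $C$ and the constants implied by $\lesssim$ depend only on $m$, $M$ and $\beta$, unless indicated.

**Lemma 4.1.** *Under the conditions of Theorem 3.2, for large $n$ and uniformly in $a$ and $F$,*
$$\text{(i)}\quad0\le\Gamma_a\le\Gamma_a(a)\lesssim L^2,\qquad\qquad\text{(ii)}\quad\sum_Ic_I|\Delta_I\Gamma_a|\lesssim L^C.$$

## 5. Efficiency gain by using censored observations

Let $W=U_{k+1}-U_k$, with $k$ chosen uniformly from $\{1,\dots,m-1\}$. The log-uniform shape of this gap is forced by optimality.

**Theorem 5.1.** *Suppose that (B1) holds. If a sequence of i.i.d. schedules admits estimators with maximum risk $(1+o(1))\rho_n$ over $\mathcal F_\beta$, then $\log(1/W)/L$ converges in distribution to the uniform law on $[0,1]$.*

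For comparison, we record a routine consequence of the same proof.

**Proposition 5.2.** *Let $m$ be fixed and $n_1/n\to0$. Suppose that $m=1$, or that all gaps $U_{k+1}-U_k$, $1\le k<m$, are at least a fixed $\eta>0$. Then there is a $c>0$ such that, for large $n$, every such schedule and every estimator have maximum risk over $\mathcal F_\beta$ at least*
$$c\min\big[\{n(n_1+1)\}^{-1/2},\ n^{-2\beta/(2\beta+1)}\big].$$

These results cover every sequence with $n_1/n\to0$. By a diagonal argument they also apply when first $n_1/n\to\alpha>0$, as in Huang (1999), and then $\alpha\to0$. In that limit, $n$ times the maximum risk behaves as follows.

| Data used | $n\times$ maximum risk |
|---|---|
| Exact observations only | of order $1/\alpha$ |
| One examination, or a fixed separation | at least of order $\alpha^{-1/2}$ |
| $m\ge2$ examinations, best schedule | $\sim\log^2(1/\alpha)/\{\pi^2(m-1)\}$ |

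A separation condition is therefore costly unless the separation shrinks with $\alpha$. Under the harmonic schedule the smallest gap is about $\alpha$.

## 6. Proofs

### 6.1. Upper bounds in Theorem 3.1

For $u$ on $\mathbb Z_N$ put $\hat u_k=N^{-1}\sum_au_a\omega^{-ka}$ and $\|u\|^2=N^{-1}\sum_au_a^2$. Let $\gamma_d=(m-1)/(Hd^2)$ and
$$\mathcal E_0(u)=\sum_a\sum_{d\le q}\gamma_d(u_{a+d}-u_a)^2=\sum_{k=1}^{N-1}\sigma_k|\hat u_k|^2,$$
where
$$\sigma_k=4N\sum_{d\le q}\gamma_d\sin^2(\pi kd/N)=4N^2\sin^2(\pi k/N)\lambda_k.$$

Write $k'=\min(k,N-k)$. We have $\sum_{d\ge1}d^{-2}\sin^2d\theta=\theta(\pi-\theta)/2$ for $0\le\theta\le\pi$, and the terms with $d>q$ total at most $1/q$. The terms with $d\le\min\{q,N/(2k')\}$ alone give $\sigma_k\gtrsim k'/H$. Since $H=L+O(1)$,
$$\sigma_k=\frac{2\pi^2(m-1)k(N-k)}{NH}\{1+O(1/k')\},\qquad\sigma_k\asymp\frac{k'}L,\tag{6.1}$$
and therefore
$$V:=\sum_{k=1}^{N-1}\frac1{\sigma_k}=\frac{L^2}{\pi^2(m-1)}+O(L).$$
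By the Cauchy–Schwarz inequality,
$$(u_a-\hat u_0)^2\le V\mathcal E_0(u).\tag{6.2}$$

There are $d$ arcs of length $d$ that contain a given bin. Summing over them and using (2.1) gives, for $k\ne0$,
$$E(Z_k\mid T\in B_a)=\lambda_k\omega^{-ka},\qquad E(|Z_k|^2\mid T\in B_a)=\lambda_k.$$
The periodic sequence $y_a=x_a-a/N$ satisfies
$$N(1-\omega^{-k})\hat y_k=\sum_ap_a\omega^{-ka}\quad(k\ne0),\qquad\hat y_0=EZ_0-\frac{N-1}{2N}.$$
Hence $\tilde x_a$ is unbiased for every $F$. The $k$th Fourier coefficient of the error $e_a=\tilde x_a-x_a$ has second moment at most $1/(n_2\sigma_k)$ for $k\ne0$, and at most $1/(4n_2)$ for $k=0$. Parseval's identity and (6.1) yield
$$\frac1N\sum_{a=1}^NEe_a^2\le\frac{V+1/4}{n_2},\qquad\frac1N\sum_{a=1}^NE(e_a-e_{a-1})^2\lesssim\frac L{n_2}.\tag{6.3}$$

Let $r(t)=P(T\le t\mid T\in B_a)$ for $t\in B_a$. Any estimator (2.2) with grid errors $e_a$ satisfies
$$F^*(t)-F(t)=e_a-\{1-\hat r(t)\}(e_a-e_{a-1})+p_a\{\hat r(t)-r(t)\}.\tag{6.4}$$
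Under the linear rule and (B2), the last term is at most $MN^{-\beta}$ in absolute value. Under the empirical rule, let $N_a$ be the number of exact observations in $B_a$. For any $F$, the second moment of the last term is at most
$$p_a^2\,E\frac1{N_a+1}\le\frac{p_a}{n_1+1},$$
and this integrates over $t$ to $1/\{N(n_1+1)\}$.

In each case of Theorem 3.1, the last term of (6.4) thus has mean integrated square $O(1/n)$. Minkowski's inequality and (6.3) prove both upper bounds. □

### 6.2. The lower bounds

**A prior.** Fix a small $\delta>0$, and put $J=[\delta,1-\delta]$ and $\ell=1-2\delta$. Constants in this subsection may depend on $\delta$. Divide $J$ into $K$ equal parts. For $\theta\in\mathbb R^{K-1}$, let $g_\theta$ be the continuous piecewise linear function that takes the values $\theta_i$ at the interior knots and vanishes off $J$. Put
$$f_\theta=1+g_\theta-\int_0^1g_\theta.$$

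Let the $\theta_i$ be independent with density $\tau^{-1}\cos^2\{\pi s/(2\tau)\}$ on $[-\tau,\tau]$, where $\tau=\delta K^{1-\beta}$. This density has Fisher information $\pi^2/\tau^2$. We have $|f_\theta-1|\le2\delta$ and $|f_\theta(s)-f_\theta(t)|\le4\delta|s-t|^{\beta-1}$. So $f_\theta\ge\ell$, and $F_\theta\in\mathcal F_\beta$ when $\delta$ is small.

**Directions.** Let $k_0$ be large and $k_0\le k\le K/k_0$. On $J$ define
$$s_k(t)=\sqrt{2/\ell}\,\sin\frac{\pi k(t-\delta)}\ell,\qquad\psi_k(t)=-\sqrt{2/\ell}\,\cos\frac{\pi k(t-\delta)}\ell,$$
and let both vanish elsewhere. Let $v_k$ be the vector of values of $s_k$ at the interior knots, and put $h_k=g_{v_k}$. The $v_k$ are orthogonal with $|v_k|^2=K/\ell$, and Jensen's inequality gives $\int g_\theta^2\le(\ell/K)|\theta|^2$. Therefore $\int h_k^2\le1$, and the $h_k$ satisfy Bessel's inequality. Summing the sine values shows that the primitive of $h_k$ is $O(1/k)$.

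For an interval $I$ of Lebesgue measure $|I|$, put $b_k(I)=(\int_Ih_k)^2/|I|$, with $b_k(I)=0$ if $I$ is empty. The preceding facts give
$$\sum_kb_k(I)\le1,\qquad b_k(I)\lesssim\min\Big(|I|,\frac1{k^2|I|}\Big).\tag{6.5}$$
The first and last cells of a subject either miss the interior of $J$ or have length at least $\delta$. For these two cells, therefore,
$$b_k(I)\lesssim k^{-2}.\tag{6.6}$$

**The van Trees bound.** Integration by parts gives $\int F_\theta\psi_k=(\ell/\pi k)\int f_\theta s_k$. This is affine in $\theta$. Because $h_k-s_k=O(k^2/K^2)$ and $\int s_k=O(1/k)$, its derivative in the direction $v_k$ is $(\ell/\pi k)\{1+O(k_0^{-2})\}$.

In that direction, an exact observation has information at most $1/\ell$. Given its cells $I$, a censored observation has information at most $\ell^{-1}\sum_Ib_k(I)$. Here we used $f_\theta\ge\ell$ and the fact that centering $h_k$ reduces these sums of squares. The schedule contributes only factors free of $\theta$ to the likelihood. The scores of successive subjects are martingale differences, so their informations add.

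The van Trees inequality (Gill and Levit (1995)) bounds the Bayes mean squared error of an estimate of an affine function from below. The bound is the squared directional derivative, divided by the sum of the expected information and the prior information in that direction. Thus, for any estimator $F^*$,
$$E\Big\{\int(F^*-F_\theta)\psi_k\Big\}^2\ge\frac{\{1-O(k_0^{-2})\}\ell^3}{\pi^2k^2\mathcal I_k},\tag{6.7}$$
where
$$\mathcal I_k=n_1+\frac{\pi^2K^{2\beta-1}}{\delta^2}+E\sum_{j>n_1}\ \sum_{I\text{ a cell of subject }j}b_k(I)$$
and the expectations include the prior. The $\psi_k$ are orthonormal, so the maximum risk is at least the sum of (6.7) over $k$.

**Proof of the lower bound in Theorem 3.1.** Take $K=\lceil N/L\rceil$ and $k_0=\lceil L\rceil$. Then $n_1K+K^{2\beta}=o(n)$. Each subject has $m-1$ cells other than the first and the last. By (6.5) and (6.6), uniformly over sequential schedules,
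$$\sum_k\mathcal I_k\le n\{m-1+o(1)\}.$$
Also $\sum_k1/k\sim L$. By the Cauchy–Schwarz inequality,
$$\sum_k\frac1{k^2\mathcal I_k}\ge\frac{(\sum_k1/k)^2}{\sum_k\mathcal I_k}.\tag{6.8}$$
Hence $\liminf R_n/\rho_n\ge\ell^3$. Let $\delta\to0$. □

**Proof of Theorem 5.1.** Pass to a subsequence along which the law of $\log(1/W)/L$ converges to some $Q$ on $[0,\infty]$. Let $z\in(0,1)$ be a continuity point of $Q$, and put $p=Q[0,z]$. Keep $K$ and $k_0$ as above. By (6.5),
$$\sum_{k\le N^z}b_k(I)\le\min\{1,O(N^z|I|)\},\qquad\sum_{k>N^z}b_k(I)\le\min\{1,O(N^{-z}|I|^{-1})\}.$$
The sums of $\mathcal I_k$ over these two ranges are therefore at most $n(m-1)\{p+o(1)\}$ and $n(m-1)\{1-p+o(1)\}$.

Apply (6.8) to each range separately and let $\delta\to0$. The assumed optimality gives
$$\frac{z^2}p+\frac{(1-z)^2}{1-p}\le1,$$
which forces $p=z$. So every subsequential limit is uniform on $[0,1]$. □

**Proof of Proposition 5.2.** Fix $\delta$ and a large $k_0$, and take
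$$K=\big\lceil\min[\{n/(n_1+1)\}^{1/2},\,n^{1/(2\beta+1)}]\big\rceil.$$
Now (6.6) holds for every cell, with a constant depending on $\eta$. Hence $k^2\mathcal I_k\lesssim K^2n_1+K^{2\beta+1}+n\lesssim n$. Summing (6.7) gives a lower bound of order $K/n$. □

### 6.3. Proof of Lemma 4.1

Regard a vector that vanishes at $0$ and $N$ as a function on $\mathbb Z_N$. Call a cell *outer* if $0$ or $N$ is one of its endpoints. Every other cell is a short or a long arc. Put
$$\bar\gamma_d=\frac{n_2}n\gamma_d+\frac{n_1N}n1\{d=1\}.$$
Since $n_1N/n\le2$, we have $\sum_{d\le q}d\bar\gamma_d\lesssim1$. By (2.1), a short cell $I$ of length $d$ that is not outer has
$$c_I=\bar\gamma_d/\bar f_I,\tag{6.9}$$
where $\bar f_I$ is the average of $f$ over $I$.

Let $\sum'$ denote summation over the arcs $(b,b+d]$, $d\le q$, that have $0$ as an endpoint or an interior point. Whenever such an arc is a short arc, each of its nonzero endpoints bounds an outer cell no longer than the arc. Hence, for $\phi\ge0$ with $\phi_0=0$,
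$${\sum}'\bar\gamma_d(\phi_b+\phi_{b+d})\le M\sum_{I\text{ outer}}c_I|\Delta_I\phi|.\tag{6.10}$$

*Proof of (i).* Equations (6.9) and (6.10), with $\phi=u^2$, give $\mathcal E_0(u)\lesssim\mathcal E(u)$. Applying (6.2) at $a$ and at $0$ gives $u_a^2\lesssim V\mathcal E(u)$. So $\Gamma_a(a)\lesssim L^2$ by (4.1). The inequalities $0\le\Gamma_a\le\Gamma_a(a)$ are the maximum principle for a connected network.

*Proof of (ii).* Let $u=\Gamma_a$ and $\operatorname{TV}(u)=\sum_b|u_{b+1}-u_b|$. We bound the three kinds of cells in turn.

Taking $v=1$ on $\{1,\dots,N-1\}$ in $\mathcal E(u,v)=v_a$ shows that the outer cells contribute exactly $1$ to $\sum c_I|\Delta_Iu|$. The remaining long cells have $F(I)\gtrsim1$ and $\sum\nu_I\le1$, so they contribute $O(L^2)$ by (i). The remaining short cells contribute at most $M\sum_dd\bar\gamma_d\operatorname{TV}(u)\lesssim\operatorname{TV}(u)$. It is therefore enough to show that $\operatorname{TV}(u)\lesssim L^C$.

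Define the translation-invariant operator
$$(\mathcal Lu)_b=\sum_{d\le q}\bar\gamma_d(2u_b-u_{b+d}-u_{b-d}).$$
For $b\ne0$, multiply the equation $\mathcal E(u,1_{\{b\}})=1\{b=a\}$ by $f(b/N)$ and subtract it from $(\mathcal Lu)_b$. By (6.9), a short cell that is not outer leaves a term of size
$$\bar\gamma_d\,\big|1-f(b/N)/\bar f_I\big|\,|\Delta_Iu|\lesssim\bar\gamma_d(d/N)^{\beta-1}|\Delta_Iu|.$$
All other terms, summed over $b$, are $O(L^2)$ by the preceding paragraph and by (6.10) with $\phi=u$. The value at $b=0$ is controlled by $\sum_b(\mathcal Lu)_b=0$. Moreover,
$$\sum_b|u_{b+d}-u_b|\lesssim\min\{d\operatorname{TV}(u),\,NL^2\}.$$
Splitting the sum over $d$ at $\epsilon N$, we obtain for $1/N\le\epsilon\le1$
$$\sum_b|(\mathcal Lu)_b|\lesssim L^2/\epsilon+\epsilon^{\beta-1}\operatorname{TV}(u).\tag{6.11}$$

Let $G$ be the convolution kernel that inverts $\mathcal L$ on functions with mean zero. The $k$th eigenvalue of $\mathcal L$ is at least $n_2\sigma_k/(nN)$, so $|G|\le(n/n_2)V$.

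We claim that $G$ is symmetric and nonincreasing in the circular distance from $0$. For large $\kappa$, the operator $\mathrm{Id}-\mathcal L/\kappa$ is convolution with a probability vector $P$ of this shape, and
$$G=\kappa^{-1}\sum_{j\ge0}(P^{*j}-1/N).$$
Nonnegative vectors of this shape are nonnegative combinations of indicators of centered arcs. The convolution of two such indicators again has this shape, which proves the claim.

It follows that $\operatorname{TV}(G)\le4\max|G|\lesssim L^2$. Since $u-\hat u_0=G*\mathcal Lu$, (6.11) gives
$$\operatorname{TV}(u)\lesssim L^4/\epsilon+L^2\epsilon^{\beta-1}\operatorname{TV}(u).$$
Choose $\epsilon^{\beta-1}$ to be a small multiple of $L^{-2}$ and absorb the last term. □

### 6.4. Proof of Theorem 3.2

Because $\beta>1$, the ratio $N/n^{1/2}$ tends to zero at least as fast as a negative power of $n$.

**Step 1: linearization.** Every $I$ with $\mu_I>0$ satisfies
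$$EY_I\ge n_2/(MN^2H).$$
Indeed, if $I$ is a cell of length at least $d$ for some outcome with $D=d$, then $\nu_I\ge1/(NdH)$ and $F(I)\ge d/(MN)$. The only other cells are outer cells of length less than $q$, and these also occur with $D=1$.

By Lemma 4.1(i), $S(\Gamma_a)$ has variance $O(L^2/n)$ and summands bounded by $O(NL^2/n)$. Bernstein's inequality and a union bound show that, for large $n$ and with probability at least $1-n^{-2}$,
$$\max_I\Big|\frac{Y_I}{EY_I}-1\Big|\lesssim\frac{N\log n}{n^{1/2}},\qquad\max_a|S(\Gamma_a)|\le\zeta:=\frac{\log^2n}{n^{1/2}}.$$

On this event, let $\max_a|u_a|\le2\zeta$. Then $|\Delta_Iu|/F(I)\le4MN\zeta\to0$, and so $|\hat c_I(u)/c_I-1|\lesssim N\zeta$. By Lemma 4.1(ii), the sum in (4.2) is $O(N\zeta^2L^C)=o(n^{-1/2})$.

The right side of (4.2) thus maps the cube $\{\max_a|u_a|\le2\zeta\}$ continuously into itself, and Brouwer's theorem gives a solution $u$. The vector $x+u$ is strictly increasing and stationary for (2.3). That function is strictly concave, since $Y_I>0$ for every bin. Hence $\hat x=x+u$.

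Off the event we use $|\hat x_a-x_a|\le1$ and $|S(\Gamma_a)|\lesssim NL^2$. We conclude that, uniformly over $\mathcal F_\beta$,
$$\max_aE\{\hat x_a-x_a-S(\Gamma_a)\}^2=o(1/n).\tag{6.12}$$

**Step 2: the risk.** The estimator $\tilde x_a$ is unbiased in the finite-dimensional model for the grouped data. The Cramér–Rao inequality and (6.3) give
$$\frac1N\sum_{a=1}^{N-1}\frac{\Gamma_a(a)}n\le\frac{V+1/4}{n_2}.$$
With $\Gamma_0=\Gamma_N=0$, we also have
$$n\operatorname{Var}S(\Gamma_a-\Gamma_{a-1})=\sup_v\frac{(v_a-v_{a-1})^2}{\mathcal E(v)}\le\frac1{c_{B_a}}\lesssim L.\tag{6.13}$$
Substituting these bounds and (6.12) in (6.4) shows that the maximum risk is at most $(1+o(1))\rho_n$. Together with Theorem 3.1, this proves (i).

**Step 3: the variance at a point.** Let $a=\lceil Nt\rceil$. We show that $\Gamma_a(a)/V\to f(t)$.

Fix a small $\epsilon>0$, and let $f^-$ and $f^+$ be the minimum and maximum of $f$ on $[t-2\epsilon,t+2\epsilon]\subset(0,1)$. Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals one near $t$ and vanishes off $[t-\epsilon,t+\epsilon]$. Write $\chi_b=\chi(b/N)$. Constants in this step may depend on $\epsilon$. The product rule for differences, with the arcs longer than $\epsilon N$ treated separately, gives
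$$\mathcal E_0(\chi u)^{1/2}\le\Big\{\sum_b\sum_{d\le\epsilon N}\gamma_d\chi_b^2(u_{b+d}-u_b)^2\Big\}^{1/2}+O(L^{-1/2})\|u\|.\tag{6.14}$$

For the upper bound, let $u$ vanish at $0$ and $N$. For any outcome of the schedule, the Cauchy–Schwarz inequality gives $u_A^2\le\sum_I(\Delta_Iu)^2/F(I)$, where the sum is over the cells of that outcome. Averaging yields $\|u\|^2\le(n/n_2)\mathcal E(u)$. By (6.9), the expression in braces in (6.14) is at most $(n/n_2)f^+\mathcal E(u)$. Applying (6.2) to $\chi u$ now gives
$$u_a^2\le\{f^++o(1)\}V\mathcal E(u)$$
uniformly in $u$. So $\limsup\Gamma_a(a)/V\le f^+$.

For the lower bound, put
$$w_b=\sum_{k:\,L\le k'\le N/L}\omega^{k(b-a)}/\sigma_k.$$
By (6.1),
$$w_a=\mathcal E_0(w)\sim V,\qquad\|w\|^2\lesssim L,\qquad N\sum_b(w_{b+1}-w_b)^2\lesssim NL.$$
Take $u=\chi w$ and split $\mathcal E(u)$ into three parts.

- The exact observations contribute $O(n_1NL/n)=O(L)$.
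- The censored cells longer than $\epsilon N$ contribute $O(\|u\|^2)=O(L)$, because each point $A+kD$ is uniform on $\mathbb Z_N$.
- The other censored cells with $\Delta_Iu\ne0$ are short arcs inside $[t-2\epsilon,t+2\epsilon]$. They contribute at most $\mathcal E_0(\chi w)/f^-$, which is at most $(1+o(1))V/f^-$ by (6.14).

Hence $\liminf\Gamma_a(a)/V\ge f^-$ by (4.1). Letting $\epsilon\to0$ proves the claim.

**Step 4: normality.** Since $p_a\le M/N$, the bounds following (6.4) show that its last term is $O_p(n^{-1/2})$ at the point $t$. By (6.12) and (6.13),
$$\widehat F_n(t)-F(t)=S(\Gamma_a)+O_p\{(L/n)^{1/2}\}.$$
By Step 3, the variance of $S(\Gamma_a)$ is asymptotic to $f(t)\rho_n$. Its independent centered summands are bounded by $O(NL^2/n)=o(\rho_n^{1/2})$. The Lindeberg–Feller theorem proves (ii). □

## References

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**(236), 1–30.

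Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Math. Methods Statist.* **8**, 285–298.

Cormode, G., Kulkarni, T. and Srivastava, D. (2019). Answering range queries under local differential privacy. *Proc. VLDB Endow.* **12**, 1126–1138.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Groeneboom, P. (1996). Lectures on inverse problems. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. **1648**, 67–164. Springer, Berlin.

Groeneboom, P., Jongbloed, G. and Witte, B. I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. *Ann. Statist.* **38**, 352–387.

Groeneboom, P. and Ketelaars, T. (2011). Estimators for the interval censoring problem. *Electron. J. Statist.* **5**, 1797–1845.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser, Basel.

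Henzinger, M., Upadhyay, J. and Upadhyay, S. (2023). Almost tight error bounds on differentially private continual counting. In *Proceedings of the 2023 ACM-SIAM Symposium on Discrete Algorithms.* SIAM, Philadelphia.

Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. *Statist. Sinica* **9**, 501–519.

Tang, R., Banerjee, M. and Kosorok, M. R. (2012). Likelihood based inference for current status data on a grid: a boundary phenomenon and an adaptive inference procedure. *Ann. Statist.* **40**, 45–72.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *J. Roy. Statist. Soc. B* **38**, 290–295.

Yu, Q., Schick, A., Li, L. and Wong, G. Y. C. (1998). Asymptotic properties of the GMLE with case 2 interval-censored data. *Statist. Probab. Lett.* **37**, 223–228.
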